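# BALL CONVERGENCE WITH THE OPTIMAL RADIUS FOR A TWO STEP METHOD

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study iterative methods for $F(x)=0$ when $F'$, normalized at a regular zero $x^*$, satisfies a center-Lipschitz condition with constant $L_0$ and a Lipschitz condition with constant $L\in[L_0,\infty]$. Argyros, Behl and Motsa obtained a computable convergence ball for a scalar method with memory. We determine the supremum of the radii of balls about $x^*$ in which some method converges without leaving the ball, allowing any memory and derivatives of any order. With $m=L_0/(L_0+L)$, it equals $1/L_0$ on the real line, $\frac2{L_0}\sqrt{(1-m^2)/(5-4m)}$ in every real Hilbert space of dimension at least two, and $2/((5-4m)L_0)$ in the worst Banach space. An eventually cubic two step method with a suitable bound on the step length reaches every smaller radius. If $L>L_0$ and the conditions are assumed only on a ball whose radius exceeds the Hilbert value, then even deterministic methods that may leave the ball need exponentially many evaluations in the dimension.

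**KEYWORDS:** Two-step method; local convergence; optimal radius; center-Lipschitz condition; methods with memory.

**AMS Subject Classification:** 65J15; 65H10; 47J25

## 1. INTRODUCTION

Many computational problems reduce to approximating a solution $x^*$ of
$$F(x)=0,\tag{1.1}$$
where $F:\mathbb D\subseteq X\to Y$ is continuously Fréchet differentiable and $X\ne\{0\}$, $Y$ are real Banach spaces. A semi-local analysis of an iterative method starts from data at the initial point. A local analysis starts from data at $x^*$ and asks how far away the initial point may lie. This paper concerns the second question.

Write $U(x^*,r)$ for the open ball. We say that $F$ satisfies $(H_r)$ if $U(x^*,r)\subseteq\mathbb D$, $F(x^*)=0$, $F'(x^*)$ is boundedly invertible and, for all $x,y\in U(x^*,r)$,
$$\|F'(x^*)^{-1}(F'(x)-F'(x^*))\|\le L_0\|x-x^*\|,\tag{1.2}$$
$$\|F'(x^*)^{-1}(F'(x)-F'(y))\|\le L\|x-y\|.\tag{1.3}$$
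Since (1.3) implies (1.2) with the constant $L$, we take $0<L_0\le L\le\infty$. The value $L=\infty$ means that (1.3) is dropped.

For Newton's method, Rheinboldt [12] and Traub and Woźniakowski [15] found the radius $2/(3L)$; see Wang [16] for generalizations. Argyros [1] enlarged it to $2/(2L_0+L)$. Argyros, Behl and Motsa [2, Theorem 2.1] treated a King-type method with memory on the real line, which has order at least $2+\sqrt2$ for smooth $F$ and uses three evaluations per step. They assume (1.2), (1.3) and a bound $M\ge1$ on $|F'(x^*)^{-1}F'|$. Their radius is smaller than $0.382/L_0$ and than $1/(LM)$.

Each of these results concerns a particular iteration. The largest *order* of any scalar method without memory is now known, by Colbrook's proof of the Kung–Traub conjecture [4]. We ask the corresponding question for the *radius*.

We use the following method. Fix $\eta>0$ and put $s_n=F'(x_n)^{-1}F(x_n)$. For $n=0,1,2,\dots$ let
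$$\begin{aligned}&x_{n+1}=x_n-\eta\,s_n/\|s_n\| &&\text{if }\|s_n\|>\eta\quad\text{(short step)},\\ &y_n=x_n-s_n,\quad x_{n+1}=y_n-F'(x_n)^{-1}F(y_n)&&\text{if }\|s_n\|\le\eta\quad\text{(full step)}.\end{aligned}\tag{1.4}$$
The full step is Traub's [14] and uses the same three evaluations as in [2]. Limiting the step length is a standard device [5, 6].

As a motivating example, take $F(x)=x-x|x|/2$ on $\mathbb R$, so that $L_0=L=1$. Newton's method cycles between $\pm2/3$, although its step points towards $0$ on all of $(-1,1)$. Only the length of the step is wrong. We show that the same is true in every Hilbert space when $L=L_0$, and that it fails in general Banach spaces.

Set
$$m=\frac{L_0}{L_0+L}\in\Big[0,\frac12\Big],\qquad R_B=\frac{2}{(5-4m)L_0},\qquad R_H=\frac2{L_0}\sqrt{\frac{1-m^2}{5-4m}}.\tag{1.5}$$
In Section 2 we prove that (1.4), with small enough $\eta$, converges with radius $R_B$ in Banach spaces, with any radius below $R_H$ in Hilbert spaces, and with radius $1/L_0$ on the line. On the line only (1.2) is needed, and a variant with memory has order $2+\sqrt5$ per three evaluations. Thus, by changing the iteration, we improve [2, Theorem 2.1] in its hypotheses, its radius and its order. In Section 3 we prove that the three radii are optimal in the sense of Definition 1.2 below.

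The Hilbert space argument rests on the inequality $\langle F'(x)^{-1}F(x),x-x^*\rangle>0$, which is the criterion for starlikeness in geometric function theory [13]. For $L=\infty$ we get $L_0R_H=2/\sqrt5$, and our estimate is then the real counterpart of MacGregor's radius of starlikeness for holomorphic $f$ with $|f'-1|<1$ [9]. A related result is Polyak's theorem on the convexity of images of small balls [11]. The use of an auxiliary point off the segment $[x^*,x]$ is familiar from $C^{1,1}$ interpolation [8, 17], and the random rotation in Theorem 3.4 is a standard tool of oracle complexity [10]. To our knowledge, the radius $R_H$ for finite $L$ and the bounds for all methods in dimension greater than one are new.

**Definition 1.1.** (Method) A *method* on $X$ is a deterministic rule which, from finitely many starting points, chooses each new point as a function of the earlier points and the germs of $F$ at those points. The rule may depend on $X,L_0,L$ and $r$. Every point at which $F$ is examined counts as a term of the sequence.

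**Definition 1.2.** (Optimal radius) A method *has radius $r$* if, for every $F$ satisfying $(H_r)$ and all distinct starting points in $U(x^*,r)$, its sequence is well defined, stays in $U(x^*,r)$ and converges to $x^*$. We denote by $\rho(X)$ the supremum of the radii of all methods on $X$.

This is the form of the conclusion in [2, Theorem 2.1].

## 2. LOCAL CONVERGENCE

We first define a scalar function and a parameter. On $[0,1]$ let
$$\Delta(t)=\sqrt{(1-m^2)(1-t^2)}-\Big(\frac12-m\Big)t.\tag{2.1}$$
This function is strictly decreasing, is at most $1$, and vanishes at $t=L_0R_H$. For $0<r<R_H$ put
$$\eta(r)=\frac{(1-L_0r)\,\Delta(L_0r)}{32L_0}.\tag{2.2}$$

In the proofs we replace $F$ by $x\mapsto L_0F'(x^*)^{-1}F(x^*+x/L_0)$. This multiplies all lengths by $L_0$ and does not otherwise change (1.4). We may therefore assume
$$Y=X,\quad x^*=0,\quad F'(0)=I,\quad L_0=1,\quad 1+L=1/m.\tag{2.3}$$

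**Lemma 2.1.** *Assume $(H_r)$ and (2.3), and let $0<t=\|x\|<\min\{r,1\}$. Then $F'(x)$ is invertible, and $s=F'(x)^{-1}F(x)$ satisfies:*

(a) $\dfrac t4\le\|s\|\le\dfrac{3t}{2(1-t)}$;

(b) $\|x-s\|\le\Big(\dfrac32-2m\Big)\dfrac{t^2}{1-t}$;

(c) *if $X$ is a Hilbert space and $t<R_H$, then* $\langle s,x\rangle\ge\frac12t^2\Delta(t)>0$.

*Proof.* Condition (1.2) and the Banach lemma give
$$\|F'(x)\|\le1+t,\qquad\|F'(x)^{-1}\|\le\frac1{1-t},\qquad\|F(x)-x\|\le\frac{t^2}2.\tag{2.4}$$
These imply (a).

For (b), write
$$x-s=F'(x)^{-1}\int_0^1\big(F'(x)-F'(\theta x)\big)x\,d\theta .$$
Bound the integrand by $(1+\theta)t^2$ for $\theta\le1-2m$, using (1.2), and by $L(1-\theta)t^2$ for $\theta>1-2m$, using (1.3). The integral then has norm at most
$$\big[(1-2m)+\tfrac12(1-2m)^2+2m(1-m)\big]t^2=\big(\tfrac32-2m\big)t^2 .$$

For (c), put $e=x/t$. Since the adjoint $F'(x)^*$ is invertible, there are a unit vector $u$ and $0<\lambda\le2$ with $F'(x)^*u=\lambda e$. Define $\varphi(w)=\langle u,F(w)-w\rangle$. Then $\|\nabla\varphi(w)\|\le\|w\|$, so $\varphi(w)\ge-\|w\|^2/2$. Moreover $\nabla\varphi$ is $L$-Lipschitz. With $g=\nabla\varphi(x)$ we have
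$$u+g=\lambda e,\qquad\|g\|\le t,\qquad\lambda\langle s,e\rangle=\langle u,F(x)\rangle=\langle u,x\rangle+\varphi(x).\tag{2.5}$$

Put $z=x+g$. We claim that
$$\varphi(x)\ge-\frac{t^2}2+\frac m2\|z\|^2.\tag{2.6}$$
This is already known if $m=0$. Otherwise consider $w=x-mz=(1-m)x-mg$. It has norm at most $t$, so the segment $[x,w]$ lies in $U(0,r)$. Taylor's inequality gives
$$-\tfrac12\|x-mz\|^2\le\varphi(w)\le\varphi(x)-m\langle g,z\rangle+\tfrac12Lm^2\|z\|^2 .$$
Expanding the left side and using $(1+L)m=1$, we obtain (2.6).

Now write $g=ae+g^\perp$ with $g^\perp\perp e$, and set
$$b=\|g^\perp\|,\qquad c=\langle u,e\rangle,\qquad v=\sqrt{t^2-b^2}.$$
By (2.5), $u=ce-g^\perp$ and $\lambda c=1+\langle u,g\rangle>0$. Hence $c>0$ and $c^2-v^2=1-t^2$. Since $|a|\le v\le t$,
$$\|z\|^2=(t+a)^2+b^2\ge(t-v)^2+b^2=2t(t-v).$$
Therefore (2.5) and (2.6) yield
$$\lambda\langle s,e\rangle\ge t\big[c-mv-(\tfrac12-m)t\big].$$
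Finally, $c>v$ and
$$(c-mv)^2=(1-m^2)(c^2-v^2)+(mc-v)^2\ge(1-m^2)(1-t^2).$$
Thus $\lambda\langle s,e\rangle\ge t\Delta(t)$, and (c) follows from $\lambda\le2$. □

We can now give the local convergence analysis of method (1.4).

**Theorem 2.2.** *Let $F$ satisfy $(H_r)$ and let $x_0\in U(x^*,r)$. Suppose that one of the following holds:*

(i) $r\le R_B$ *and* $0<\eta\le1/(32L_0)$;

(ii) $X$ *is a Hilbert space,* $r<R_H$ *and* $0<\eta\le\eta(r)$;

(iii) $X=\mathbb R$, $r\le1/L_0$ *and* $0<\eta\le1/(32L_0)$.

*Then method (1.4) is well defined, its points stay in $U(x^*,r)$, and $\|x_n-x^*\|$ decreases to $0$. There is an $N$ such that the steps with $n<N$ are short and all later steps are full. For $n\ge N$ we have $L_0\|x_n-x^*\|\le1/8$ and*
$$\|y_n-x^*\|\le2L_0\|x_n-x^*\|^2,\qquad\|x_{n+1}-x^*\|\le3L_0^2\|x_n-x^*\|^3.\tag{2.7}$$
*Moreover, $N\le8r^2/\eta^2$ in case* (ii) *and $N\le4r/\eta$ in case* (iii).

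*Proof.* Assume (2.3). In every case $\eta\le1/32$ and $r\le1$. Consider one step from a point $x$ with $0<t=\|x\|\le\|x_0\|$, and call the new point $x_+$.

Suppose first that the step is full. Lemma 2.1(a) gives $t\le4\eta\le1/8$. By Lemma 2.1(b), the point $y=x-s$ satisfies $\|y\|\le\frac{12}7t^2\le t/4$. Since
$$x_+=F'(x)^{-1}\big[(F'(x)-I)y-(F(y)-y)\big],$$
we get from (2.4)
$$\|x_+\|\le\tfrac87\big(t+\tfrac12\|y\|\big)\|y\|\le\tfrac{108}{49}t^3\le3t^3 .$$
This proves (2.7). By Lemma 2.1(a), the next Newton correction has norm at most $2\|x_+\|\le6t/64<\eta$. Hence all later steps are full.

Suppose next that the step is short, and put $q(t)=(\frac32-2m)t/(1-t)$. Then $x_+=(1-\theta)x+\theta(x-s)$ with $\theta=\eta/\|s\|\in(0,1)$. If $q(t)<1$, Lemma 2.1(b) gives $\|s\|\le2t$. Consequently $t>\eta/2$ and
$$\|x_+\|\le t-\theta(1-q(t))t\le t-\tfrac12(1-q(t))\eta.\tag{2.8}$$

In case (i) we have $q(t)\le q(\|x_0\|)<1$, because $\|x_0\|<R_B$. By (2.8), each short step reduces the error by a fixed positive amount.

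In the other two cases, let first $t\le1/4$. Then $q(t)\le1/2$, and (2.8) gives
$$\|x_+\|\le t-\eta/4,\qquad\|x_+\|^2\le t^2-t\eta/4\le t^2-\eta^2/8 .$$
Now let $t>1/4$. In case (ii), parts (a) and (c) of Lemma 2.1 give
$$\frac{\langle s,x\rangle}{\|s\|}\ge\frac{t(1-t)\Delta(t)}3\ge\frac{(1-r)\Delta(r)}{12}\ge\eta,$$
so that $\|x_+\|^2\le t^2-2\eta^2+\eta^2=t^2-\eta^2$. In case (iii), $F'(x)>0$ and $F(x)$ has the sign of $x$ by (2.4), so that $|x_+|=t-\eta$.

By induction, the method is well defined and the errors decrease. The estimates above bound the number of short steps as claimed, and (2.7) gives convergence. □

In the one dimensional case, memory raises the order without any further hypothesis.

**Theorem 2.3.** *Let $X=\mathbb R$, let $F$ satisfy $(H_r)$ with $L=\infty$ and $r\le1/L_0$, and let $x_0\in U(x^*,r)$. Run (1.4) with $\eta=1/(32L_0)$ until the first full step, which has index $N\le128$. Put $z_0=x_N$, $z_1=y_N$, and continue with secant steps*
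$$z_{j+1}=\frac{z_{j-1}F(z_j)-z_jF(z_{j-1})}{F(z_j)-F(z_{j-1})},$$
*stopping if a zero is reached. These points are well defined, lie in $U(x^*,r)$, and satisfy*
$$L_0|z_j-x^*|\le8^{-\tau^j},\qquad\tau=\tfrac12(1+\sqrt5).$$
*In particular, the R-order per three evaluations is at least $\tau^3=2+\sqrt5$.*

*Proof.* Assume (2.3). By Theorem 2.2, $|z_0|\le1/8$ and $|z_1|\le|z_0|/4$. Suppose that $a=z_{j-1}$ and $b=z_j\ne0$ satisfy $|a|\le1/8$ and $|b|\le|a|/4$. Then (1.2) gives
$$|F(b)-F(a)|\ge\tfrac78|b-a|\ge\tfrac{21}{32}|a|,$$
and (2.4) gives
$$|aF(b)-bF(a)|\le\tfrac12|a||b|(|a|+|b|)\le\tfrac58a^2|b|.$$
Thus $|z_{j+1}|\le|z_{j-1}||z_j|\le|z_j|/8$, and the induction continues. The bound follows from $|z_0|\le8^{-1}$, $|z_1|\le8^{-5/3}\le8^{-\tau}$ and $\tau^2=\tau+1$. □

**Remark 2.4.** (a) For finite $L$, the inequality $R_B\ge2/(2L_0+L)$ is equivalent to $(L-L_0)^2\ge0$. By Lemma 2.1(b), Newton's method itself has radius $R_B$.

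(b) The quotient $R_H/R_B=\sqrt{(1-m^2)(5-4m)}$ lies between $3/2$ and $\sqrt5$.

(c) We have $2/\sqrt5\le L_0R_H\le1$, with $R_H=1/L$ when $L=L_0$. Unlike the radii in [1, 2, 12, 15], $R_B$ and $R_H$ do not tend to zero as $L\to\infty$.

## 3. OPTIMALITY OF THE RADII

We take $L_0=1$ in the proofs of this section. The bounds come from equations which a method cannot tell apart.

**Lemma 3.1.** *Let finitely many maps $F_i:X\to X$ satisfy $(H_r)$ at zeros $x_i^*$ which are not all equal. Suppose that $\Omega=\bigcap_iU(x_i^*,r)$ is nonempty and that the $F_i$ agree on $\Omega$. Then no method has radius $r$.*

*Proof.* Suppose that a method has radius $r$, and start it in the open set $\Omega$. As long as its points lie in $\Omega$, it chooses the same next point for every $F_i$. That point lies in each ball, hence in $\Omega$. So one sequence converges to every $x_i^*$, which is impossible. □

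For $L<\infty$, call a $C^1$ map $G:X\to X$ *$\kappa$-admissible* if $G(0)=0$ and, for all $x,y\in X$,
$$\|G'(x)-I\|\le\kappa\|x\|,\qquad\|G'(x)-G'(y)\|\le\kappa L\|x-y\|.$$

**Lemma 3.2.** *Let $\dim X<\infty$, let $G$ be $\kappa$-admissible, and let $p\ne0$ and $\kappa'>\kappa$. Then some $\kappa'$-admissible map $\widetilde G$ coincides near $p$ with $A(x)=G(p)+G'(p)(x-p)$.*

*Proof.* Let $|\cdot|$ be a Euclidean norm on $X$. Take a smooth $\zeta:\mathbb R\to[0,1]$ which is $0$ on $(-\infty,-2]$ and $1$ on $[-1,\infty)$. Put
$$\chi_j(x)=\zeta\big(j^{-1}\log|x-p|\big),\qquad G_j=A+\chi_j\,(G-A).$$
Then $G_j=A$ near $p$, and $G_j=G$ where $|x-p|\ge\exp(-j)$. With constants $C$ independent of $j$,
$$\|\chi_j'\|\le\frac C{j|x-p|},\quad\|\chi_j''\|\le\frac C{j|x-p|^2},\quad\|G-A\|\le C|x-p|^2,\quad\|G'-A'\|\le C|x-p| .$$
The map $G_j'$ is locally Lipschitz, and the product rule gives $\|G_j''\|\le\kappa L+C/j$ almost everywhere. This number is therefore a Lipschitz constant of $G_j'$.

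The same bounds give $\|G_j'-G'\|\le C\exp(-j)$. For large $j$, the maps $G_j$ and $G$ agree on $U(0,\|p\|/2)$. Hence $\|G_j'(x)-I\|\le(\kappa+C\exp(-j))\|x\|$ for all $x$. Take $\widetilde G=G_j$ with $j$ large. □

We shall use this lemma as follows. If $G'(p)$ is invertible, set
$$s=G'(p)^{-1}G(p),\qquad F(v)=G'(p)^{-1}\widetilde G(p+v).\tag{3.1}$$
Then $F(v)=s+v$ near $0$. At the zero $-p$, the map $F$ satisfies (1.2) and (1.3) on all of $X$, with constants $\kappa'$ and $\kappa'L$. For $\beta\ge\kappa'$, the *dilation* $v\mapsto\beta F(v/\beta)$ satisfies them with constants $1$ and $L$.

**Theorem 3.3.** *Let $0<L_0\le L\le\infty$.*

(a) *Every Banach space $X\ne\{0\}$ satisfies $R_B\le\rho(X)\le1/L_0$, and $\rho(\mathbb R)=1/L_0$.*

(b) *Every Hilbert space $X$ of dimension at least two satisfies $\rho(X)=R_H$.*

(c) *For each $r>R_B$ there is a three dimensional normed space on which no method has radius $r$. There is a separable reflexive space $X$ with $\rho(X)=R_B$.*

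*Proof.* All lower bounds on $\rho(X)$ follow from Theorem 2.2. For the upper bounds we may assume $L<\infty$. Indeed, $R_B$ and $R_H$ are continuous at $m=0$, and an example for a finite $L$ is also one for $L=\infty$.

(a) Take a unit vector $u$ and a functional $f$ with $\|f\|=f(u)=1$. The map $F(x)=x-\frac12f(x)^2u$ vanishes at $0$ and at $2u$. Its derivatives there are $I$ and the involution $w\mapsto w-2f(w)u$. At either zero,
$$F'(x^*)^{-1}(F'(x)-F'(y))w=\pm f(x-y)f(w)u,$$
so (1.2) and (1.3) hold on $X$. For $r>1$ the two balls meet, and Lemma 3.1 applies.

(b) If $m=1/2$, then $R_H=1$ and (a) suffices. Let $0<m<1/2$ and $R=R_H$, so that $m<R<1$. In the Euclidean plane put
$$c=\sqrt{\frac{1-R^2}{1-m^2}},\quad b=\sqrt{1-c^2},\quad p=(R,0),\quad u=(c,b),\quad g=(-mc,-b),\quad z=p+g .$$
Then $\|u\|=1$ and $\|g\|=R$. It follows that
$$\|z\|^2=2\langle z,p\rangle=2R(R-mc)>0 .$$
Let $\nu=z/\|z\|$, so that $\langle\nu,p\rangle=\|z\|/2$. Define $h$ by $h(0)=0$ and
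$$h'(\xi)=\min\Big\{\|z\|,\ \frac1m\Big(\xi-\big(\tfrac12-m\big)\|z\|\Big)_+\Big\},$$
and set
$$\varphi(x)=-\tfrac12\|x\|^2+h(\langle\nu,x\rangle),\qquad G(x)=x+\varphi(x)u .$$

We have $0\le h'(\xi)\le2\xi_+$. With $\xi=\langle\nu,x\rangle$ this gives
$$\|\nabla\varphi(x)\|^2=\|x\|^2-h'(\xi)\big(2\xi-h'(\xi)\big)\le\|x\|^2 .$$
Almost everywhere, the eigenvalues of the Hessian of $\varphi$ belong to $\{-1,L\}$. Hence $G$ is $1$-admissible, and $G'(p)$ is invertible because $R<1$.

At $\xi=\|z\|/2$ we have $h'=\|z\|$ and $h=m\|z\|^2/2$. Thus $\nabla\varphi(p)=g$, and
$$G'(p)^*u=u+g=\big((1-m)c,\,0\big),$$
$$\langle u,G(p)\rangle=Rc-\tfrac12R^2+mR(R-mc)=R\,\Delta(R)=0 .$$
So the vector $s=G'(p)^{-1}G(p)$ is orthogonal to $p$. It is nonzero by Lemma 2.1(a).

Let $r>R$ and fix $1<\kappa<r/R$. Apply Lemma 3.2 with $\kappa'=\kappa$ and form the map (3.1). Regard the plane as a subspace of $X$, and extend the map by the identity on the orthogonal complement. We obtain $F_1:X\to X$ with zero $-p$ and constants $\kappa,\kappa L$, such that
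$$F_1(v)=s+v\qquad(\|v\|<\delta).\tag{3.2}$$
Here $\delta>0$ does not depend on $X$.

Let $S$ be the reflection in $p^\perp$, and put $F_2(v)=SF_1(Sv)$. This map has the zero $p$ and the same constants. It also satisfies (3.2), since $Ss=s$. Choose $R'\in(R,r/\kappa)$ with $R'^2-R^2<\delta^2$. The set $U(p,R')\cap U(-p,R')$ contains $0$, and by the parallelogram law it lies in $U(0,\delta)$. So $F_1=F_2$ there. After dilation by $r/R'$, Lemma 3.1 excludes the radius $r$.

(c) Let $R=R_B<r$ and fix $\kappa>1$ with $\kappa^2R<r$. Let $h(0)=0$, and let $h'$ be the continuous piecewise linear function which

- vanishes on $(-\infty,0]$;
- has slope $-1$ on $[0,(1-2m)R]$;
- has slope $L$ on $[(1-2m)R,R]$;
- is constant on $[R,\infty)$.

Then $h'$ is $L$-Lipschitz, $|h'(\xi)|\le|\xi|$, and
$$h'(R)=R,\qquad h(R)=\big(2m-\tfrac12\big)R^2=2R^2-R .$$

Let $a$ range over $(1,0)$, $(0,1)$, $(-1,-1)$. Denote by $X_\kappa$ the space $\mathbb R^3$ whose unit ball $K$ is the convex hull of $[-1/\kappa,1/\kappa]^3$ and the six points $\pm(a,1)$. Then $\|x\|_\infty\le\|x\|\le\kappa\|x\|_\infty$ and $\|(a,1)\|=1$. The maps
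$$G_a(x)=x+h(x_3)\,(a,-1)$$
are therefore $\kappa$-admissible. At $p_a=R(a,1)$ the derivative is triangular with diagonal $1,1,1-R$, and
$$G_a(p_a)=\big(2R^2a,\ 2R-2R^2\big)=G_a'(p_a)\,(0,0,2R).$$
Thus $s=(0,0,2R)$ for all three values of $a$. Lemma 3.2 and (3.1) give maps $F_a$ with zeros $-p_a$ and constants $\kappa^2,\kappa^2L$, which all equal $s+v$ near $0$.

We claim that the three closed balls $\bar U(-p_a,R)$ meet only at $0$. Let $v$ belong to all of them. The inequalities $\|v+p_a\|_\infty\le R$ force $v_1=v_2=0$. Hence $(1,0,1+v_3/R)\in K$. The face $\{x_1=1\}$ of $K$ is the segment from $(1,0,1)$ to $(1,1,-1)$, so $v_3=0$.

By compactness, the $F_a$ agree on $\bigcap_aU(-p_a,R')$ for some $R'\in(R,r/\kappa^2)$. This set contains $0$. After dilation by $r/R'$, Lemma 3.1 excludes the radius $r$ on $X_\kappa$.

Finally, let $X$ be the $\ell^2$-sum of the spaces $X_{1+1/j}$, $j\ge1$. Extend the maps constructed on one summand by the identity on the others. The coordinate projections have norm one, so the constants and the agreement on the intersection of the balls are preserved. Hence $\rho(X)=R_B$. □

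The example in (a) is a single map with two zeros. It therefore defeats also the methods which are allowed to leave the ball. For $L=L_0$, this shows that $R_H=1/L$ is optimal without that restriction. For $L>L_0$, leaving the ball has an exponential cost.

**Theorem 3.4.** *Let $L_0<L\le\infty$ and $r>R_H$. There is a $\gamma>0$, depending only on $L_0,L,r$, with the following property. For every $d\ge3$ and every method on the Euclidean space $\mathbb R^d$, there are a $C^1$ map $F:\mathbb R^d\to\mathbb R^d$ satisfying $(H_r)$ and starting points in $U(x^*,r)$, the last being $x_0$, such that*
$$\|x_n-x^*\|\ge\frac r2,\qquad\|F(x_n)\|\ge\frac12\|F(x_0)\|\qquad\text{for }1\le n<\exp(\gamma(d-1)).$$
*The points $x_n$ may lie anywhere in $\mathbb R^d$.*

*Proof.* As before, we may assume $L<\infty$. Take $R,p,s,\kappa,\delta$ and $F_1$ from the proof of Theorem 3.3(b), and decrease $\delta$ so that $4\delta<\min\{R,\|s\|\}$. Choose $R<R'<R''$ with $\kappa R'<r$ and $R''^2-R^2\le\delta^2/2$. All maps below are presented to the method after dilation by $r/R'$. We describe them, and the points of the method, in the undilated scale.

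Let $\chi_0$ be a smooth radial function with values in $[0,1]$, equal to $1$ on $U(0,\delta)$ and to $0$ outside $U(0,2\delta)$. Let $\chi$ be smooth, equal to $1$ on $U(-p,R')$ and to $0$ outside $U(-p,R'')$. Put
$$F_0(v)=s+\chi_0(v)v,\qquad\widehat F=F_0+\chi\,(F_1-F_0).$$
Then $\|F_0\|\ge\|s\|/2$ everywhere, and $\widehat F=F_1$ on $U(-p,R')$. By (3.2), $\widehat F=F_0$ outside the closed set
$$B_p=\{v:\ \|v\|\ge\delta,\ \|v+p\|\le R''\}.$$
For $v\in B_p$ we have $-2\langle v,p\rangle\ge\|v\|^2-\delta^2/2\ge\delta\|v\|/2$. Since $R<1$, it follows that
$$\langle v,-p/R\rangle\ge\delta\|v\|/4.\tag{3.3}$$

Run the method on $F_0$ from $x_0=0$, taking any other starting points within distance $\min\{\delta,R'-R\}$ of $0$. Let $O$ be a uniformly random orthogonal map with $Os=s$. Then $OF_0O^{-1}=F_0$, and $Op/R$ is uniformly distributed on the unit sphere of $s^\perp$.

For a uniformly distributed unit vector $\omega\in\mathbb R^k$, a fixed unit vector $e$ and $0<\varepsilon<1$, the probability that $\langle\omega,e\rangle\ge\varepsilon$ is at most $\exp(-k\varepsilon^2/2)$ [3, Lemma 2.2]. By (3.3), each $x_n$ therefore belongs to $B_{Op}$ with probability at most $\exp(-\gamma(d-1))$, where $\gamma=\delta^2/32$. So for some $O$, no $x_n$ with $1\le n<\exp(\gamma(d-1))$ belongs to $B_{Op}$.

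By induction, the method generates these same points for $F=O\widehat FO^{-1}$, whose relevant zero is $x^*=-Op$. At each of them,
$$\|F(x_n)\|=\|F_0(x_n)\|\ge\tfrac12\|s\|=\tfrac12\|F(x_0)\|.$$
Since $x_n\notin B_{Op}$, we also have $\|x_n-x^*\|\ge R-\delta\ge R'/2$. After dilation, $F$ satisfies $(H_r)$ and the last bound becomes $r/2$. □

By contrast, for $r<R_H$, Theorem 2.2 reaches the accuracy $\varepsilon$ in $8r^2/\eta^2+O(\log\log(1/\varepsilon))$ steps, whatever the dimension.

## 4. NUMERICAL EXAMPLES AND APPLICATIONS

Table 1 compares the radii, each multiplied by $L_0$. The entries are computed from the formulas.

TABLE 1. (Normalized radii of convergence)

| $L/L_0$ | $2/(3L)$ | $2/(2L_0+L)$ | $R_B$ | $R_H$ | real line |
|---|---|---|---|---|---|
| $1$ | 0.667 | 0.667 | 0.667 | 1 | 1 |
| $2$ | 0.333 | 0.500 | 0.545 | 0.985 | 1 |
| $10$ | 0.067 | 0.167 | 0.431 | 0.925 | 1 |
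| $\infty$ | 0 | 0 | 0.400 | 0.894 | 1 |

**Example 4.1.** Let $F(x)=e^x-1$ on $[-1,1]$, so that $x^*=0$ and $L_0=e-1$. The radii reported in [2, Table 1] for the method with memory are at most $0.031207$. Theorem 2.3 gives the radius $1/L_0\approx0.58198$.

**Example 4.2.** On the unit ball of the Euclidean space $\mathbb R^3$, let
$$F(x_1,x_2,x_3)=\Big(e^{x_1}-1,\ \frac{e-1}2x_2^2+x_2,\ x_3\Big).$$
On $U(0,1/L_0)$ we may take $L_0=e-1$ and $L=e^{1/L_0}$. The radius of [1] is $0.38269$. Theorem 2.2(ii) gives every radius below $R_H\approx0.58194$.

## 5. CONCLUSION

Under conditions (1.2) and (1.3), the optimal radius in the sense of Definition 1.2 is $1/L_0$ on the line, $R_H$ in Hilbert spaces of dimension at least two, and $R_B$ in the worst Banach space. One two step method reaches every smaller radius in all three cases, so neither memory nor higher derivatives can enlarge these balls.

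In the Hilbert case, our step bound $\eta(r)$ tends to zero as $r\to R_H$, and we do not claim that the radius $R_H$ itself is attained. The value of $\rho(X)$ for other particular spaces, such as $\ell^p$ with $p\ne2$, is not determined here.
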